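# Crossing energy barriers with inexact Gibbs-label fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-point neural samplers on discrete spaces regress on Gibbs labels, the single-site conditionals of the target, evaluated at their own samples. Such labels say almost nothing about the relative weights of well-separated modes. We ask whether the iteration recovers these weights anyway, and how accurately each round must be fitted. For a fixed reveal order, the answer depends on the target. For attractive (ferromagnetic) targets on $D$ sites with labels bounded below, labels alone suffice in $O(D)$ rounds, and uniform fitting errors are amplified by at most a constant times the susceptibility. On the ordered $L\times L$ Ising model, $O(L)$ rounds at polynomial precision suffice, while Gibbs sampling needs $e^{\Omega(L)}$ steps. For general targets this stability fails at every tempering exponent $\nu<1$, even in one dimension. Polynomial precision suffices for all targets if and only if $1-\nu=O(\sqrt{\log D/D})$.

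## 1 Introduction

Consider sampling a distribution $p$ on $\mathcal A^D$ that is known up to normalization. Local Markov chains are slow when $p$ has modes separated by energy barriers. Local training signals have a related weakness: changing the mode weights hardly changes the local conditionals at typical configurations.

DIG-IN (He et al., 2026) trains a sampler on such a signal. Each round draws configurations from the current model, weights them by importance weights raised to a power $\nu\in[0,1]$, and refits the model to their Gibbs labels. He et al. prove that, with a fixed reveal order and exact fitting, the iteration converges even at $\nu=0$. They give no rate in that case. Their guarantee for inexact fitting requires $1-\nu<1/(2D)$, which is almost full importance weighting.

This raises a question: *can the labels themselves move mass across a barrier in few rounds, and does the effect survive fitting errors?* We show the following.

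*i)* With exact fitting, the number of rounds is at most linear in the height of an elimination forest of the target, whatever the barriers (Section 3.1).

*ii)* For attractive targets this speed survives fitting errors, which are amplified only by the susceptibility. For binary spins, $O(D)$ rounds suffice under every tempering schedule (Section 3.2).

*iii)* For general targets and $\nu\ge1/2$, the worst-case tolerable error is $\exp(-\Theta((1-\nu)^2D))$, up to a polynomial factor. The obstruction already occurs on one-dimensional finite-range targets, for every $\nu<1$ (Section 3.3).

Results *ii)* and *iii)* are the main contributions. All proofs are in the appendices.

## 2 Background: Gibbs labels and the fixed-order iteration

Throughout, $\mathcal A=\{0,\dots,N-1\}$ with $N\ge2$, and $p$ is strictly positive. The Gibbs label at site $d$ is
$$h^d(c\mid x^{-d})=p(X^d=c\mid X^{-d}=x^{-d}).$$
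Let $\epsilon>0$ be a lower bound on all labels, so that $\epsilon\le1/N$. For spin systems with bounded degrees, couplings and fields, $\epsilon$ is independent of $D$ at every positive temperature.

**Population iteration.** Sites are revealed in the order $1,\dots,D$. A *predictor* $g$ assigns a positive distribution $g^d(\cdot\mid u)$, called a head, to each prefix $u\in\mathcal A^{d-1}$. It generates the law $q_g(x)=\prod_d g^d(x^d\mid x^{<d})$. Every positive law has a unique predictor, and $g_*$ denotes that of $p$. The fixed-order population update of He et al. (2026, Appendix B) is
$$\Phi_\nu(g)^d(c\mid u)=\mathbb E_{X\sim r}\big[h^d(c\mid X^{-d})\mid X^{<d}=u\big],\qquad r\propto p^{\nu}q_g^{1-\nu}.\tag{1}$$
The tower property gives $\Phi_\nu(g_*)=g_*$. We call $\nu=0$ *label-only* training.

**Inexact fitting.** We use the error metric of their robustness analysis,
$$\Delta(g,g')=\max_{d,u}\ \operatorname{osc}_c\log\frac{g^d(c\mid u)}{g'^d(c\mid u)},$$
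where $\operatorname{osc}$ is the maximum minus the minimum. A *$\delta$-orbit* with exponents $(\nu_k)$ is any sequence of predictors such that
$$\Delta\big(g_{k+1},\Phi_{\nu_k}(g_k)\big)\le\delta\qquad\text{for all }k\ge0.$$
The initialization and the errors are arbitrary. We write $q_k=q_{g_k}$. If $\Delta(g,g')\le\delta$, then $g\ge e^{-\delta}g'$ entrywise, so corresponding heads are within $\delta$ in total variation (TV).

**Elimination forests.** An *elimination forest* is a rooted forest on the sites with two properties:

- The subtree $T_d$ rooted at $d$ is an interval $\{d,d+1,\dots,d+|T_d|-1\}$.
- The target is a product of factors, each depending only on sites along one root-to-leaf path.

Its height $H$ is the largest number of sites on such a path. The path $1\to2\to\dots\to D$ is always admissible and has $H=D$. The smallest height over all orders is the treedepth of the interaction graph.

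## 3 Error propagation in Gibbs-label training

### 3.1 From convergence to barrier crossing

Let $P_d$ be the kernel that resamples site $d$ from $h^d$, and put $b(q)=\max_d\mathrm{TV}(qP_d,q)$. Started from $q$, the random-scan Gibbs sampler moves by at most $t\,b(q)$ in TV during $t$ steps.

**Proposition 3.1 (Exact label-only training).** Let $g_{k+1}=\Phi_0(g_k)$. For every target, initialization and elimination forest:

(i) $\mathrm{TV}(q_k,p)\le D\,\epsilon^{-H}(1-\epsilon)^k$.

(ii) $\mathrm{TV}(q_k,q_0)\le\frac12(2D+1)^k\,b(q_0)$.

The upper bound does not involve a mixing time. Its proof, however, allows errors to grow by a factor exponential in $H$. It therefore leaves open whether the speed requires exponentially precise fits.

### 3.2 From exact to inexact fitting

Call $p$ *attractive* if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$ for all $x,y$, with coordinatewise maximum and minimum. Ferromagnetic Ising models with fields of arbitrary signs are attractive.

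A bar denotes an upper tail: $\bar g^d(c\mid u)=\sum_{c'\ge c}g^d(c'\mid u)$ for $1\le c<N$. Put $\|g-g'\|=\max_{d,c,u}|\bar g^d(c\mid u)-\bar g'^d(c\mid u)|$. Sequential coupling gives
$$\mathrm{TV}(q_g,p)\le ND\,\|g-g_*\|.\tag{2}$$
For $\lambda\in\mathbb R^D$, let $p_\lambda(x)\propto p(x)e^{\lambda\cdot x}$. Define the *susceptibility*
$$\chi=\max\Big\{1,\ \sup_{\lambda,d,c,u}\sum_j\operatorname{Cov}_{p_\lambda}\big(\mathbf 1\{X^d\ge c\},X^j\mid X^{<d}=u\big)\Big\}.$$
It always satisfies $\chi\le ND$.

**Theorem 3.2 (Stable barrier crossing).** Let $p$ be attractive. There are constants $c_0,C_0>0$, depending only on $\epsilon$, such that the following hold for all $k\ge1$.

(i) Every label-only $\delta$-orbit satisfies
$$\|g_k-g_*\|\le C_0\chi\delta+C_0\min\big\{\chi e^{-c_0k/\chi},\ D\,2^He^{-c_0k}\big\}.$$

(ii) If $N=2$ and $\delta\le c_0/(D\chi^3)$, every $\delta$-orbit with arbitrary exponents $\nu_k\in[0,1]$ satisfies
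$$\|g_k-g_*\|\le C_0\chi\delta+e^{C_0D-c_0k}.$$

The proof traps the iterates between the exact predictors of $p_{-\lambda}$ and $p_\lambda$, for a field $\lambda$ that shrinks with $k$. A persistent fitting error can then do no more harm than a uniform field of size $O(\delta)$.

The factor $\chi$ in (i) cannot be improved in general (Section 5.1). Part (ii) includes exponents selected by effective sample size, as in DIG-IN. Applying (i) to a constant sequence also shows that a small residual certifies accuracy:
$$\|g-g_*\|\le C_0\,\chi\,\Delta(g,\Phi_0(g)).\tag{3}$$

### 3.3 Beyond attractive targets

One might expect weak correlations, or any fixed amount of importance weighting, to give similar stability. They do not, even in combination.

**Theorem 3.3 (Worst-case precision).**

(i) Let $\nu\in[1/2,1]$, and suppose that $B:=6D\delta\,e^{4(1-\nu)^2D}\le1/2$. For every target, every $\delta$-orbit with exponents $\nu_k\ge\nu$ satisfies
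$$\limsup_{k\to\infty}\mathrm{TV}(q_k,p)\le\tfrac12\sqrt B.$$

(ii) There are absolute constants $c_1,C_1>0$ with the following property. For every $\nu\in[0,1)$ and $D\ge C_1(1-\nu)^{-2}$, there are a target and a $\delta$-orbit with constant exponent $\nu$ such that
$$\delta=e^{-c_1(1-\nu)^2D},\qquad g_0=g_*,\qquad g_k\to g_\infty,\qquad \mathrm{TV}(q_{g_\infty},p)\ge1-2e^{-c_1D}.$$
The target is a one-dimensional finite-range Gibbs measure. Its alphabet, range and label bound $\epsilon$ depend only on $\nu$.

Let $\delta^*(D,\nu)$ be the supremum of those $\delta$ for which every $\delta$-orbit with exponent $\nu$ has $\limsup_k\mathrm{TV}(q_k,p)\le1/2$, over all finite alphabets and positive targets. For $\nu\in[1/2,1)$ and $(1-\nu)^2D$ above an absolute constant, the theorem gives
$$\frac{e^{-4(1-\nu)^2D}}{12D}\le\delta^*(D,\nu)\le e^{-c_1(1-\nu)^2D}.$$
The upper bound also holds for $\nu<1/2$. Hence **polynomial precision suffices for all targets exactly when $1-\nu=O(\sqrt{\log D/D})$.**

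The example in (ii) has no long-range order. Grouping its sites into blocks gives a Markov chain whose transition rows are within a bounded ratio of one another, under any field. Its conditional correlations therefore decay exponentially, and $\chi=O(1)$ for fixed $\nu$. Since $\Delta(g_\infty,\Phi_\nu(g_\infty))\le\delta$, the case $\nu=0$ shows that (3) fails by an exponential factor without attractiveness.

## 4 Related work

**Fixed-point samplers.** The closest work is He et al. (2026), which introduced the update (1) and the error metric. Proposition 3.1(i) quantifies their backward induction and adds the elimination forest. Their robustness bound covers arbitrary order laws but needs $1-\nu<1/(2D)$. For a fixed order, Theorem 3.3 identifies the sharp range, and Theorem 3.2 reaches $\nu=0$ for attractive targets. Blessing et al. (2026) develop damped fixed-point training in continuous spaces.

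**Local supervision.** Wenliang and Kanagawa (2020) show that score-based methods are insensitive to mode weights. Koehler et al. (2023) relate the statistical efficiency of score matching to isoperimetry. These results concern errors averaged over typical samples, whereas we control every prefix. Section 5.1 shows that the distinction is essential. Uniform error models are standard in approximate dynamic programming (Bertsekas and Tsitsiklis, 1996).

**Spin systems and other tools.** The recursive sampler of Anand and Jerrum (2022) also writes a conditional marginal as an average of local conditionals. Its running-time guarantee requires strong spatial mixing. Our $\chi$ is an influence sum of the kind used in spectral independence (Anari et al., 2020). We use monotone coupling (Holley, 1974) and nested dissection (George, 1973). The counterexample combines additive secret sharing with von Neumann's (1956) amplification by majority.

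## 5 Examples

In this section, $\alpha\in(0,1)$ is the desired TV accuracy. Conditions of the form $\delta\lesssim\cdots$ carry a sufficiently small constant.

### 5.1 Ising lattice models

Consider a ferromagnetic Ising model with spins $\sigma_j=2x^j-1$ and bounded degrees, couplings and fields. Ding et al. (2023, Corollary 1.3) prove that, under arbitrary fields and pinnings, $\operatorname{Cov}(\sigma_d,\sigma_j)$ is at most the zero-field correlation $\langle\sigma_d\sigma_j\rangle_0$. Thus
$$\chi\le\max\Big\{1,\ \tfrac14\max_d\sum_j\langle\sigma_d\sigma_j\rangle_0\Big\}.\tag{4}$$
Whenever this sum is bounded, $O(\log(D/\alpha))$ label-only rounds with $\delta\lesssim\alpha/D$ suffice, in any fixed order.

**The ordered phase.** On an $L\times L$ box, reveal the middle column first. In each half, reveal the middle row and then recurse on its two quadrants. This gives $H\le\frac32(L+L/2+\cdots)=3L$. By Theorem 3.2(i) and (2), at every temperature and from every initialization,
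$$O(L+\log(1/\alpha))\ \text{ label-only rounds with }\ \delta\lesssim\alpha/D^2\ \text{ suffice.}$$

For comparison, take zero field, free boundary conditions and inverse temperature $\beta>\beta_c$. Write $S=\sum_j\sigma_j$. Surface-order large deviations give $p(|S|\le2)\le e^{-c_\beta L}$ for some $c_\beta>0$ and all large $L$ (Cesi et al., 1996).

The law $q_0=p\,(1+\frac12\operatorname{sgn}S)$ has wrong mode weights, with $\mathrm{TV}(q_0,p)\to1/4$. A single flip can change $\operatorname{sgn}S$ only when $|S|\le2$, so $b(q_0)\le e^{-c_\beta L}$. Gibbs sampling therefore needs $e^{\Omega(L)}$ steps to correct the weights. Proposition 3.1(ii) shows that exact label-only training needs $\Omega(L/\log L)$ rounds in every fixed order, so the upper bound is optimal up to a logarithm.

By (7) below, the residual of $q_0$ averaged over its own samples is at most $e^{-c_\beta L}$. The uniform error in Theorem 3.2 thus cannot be replaced by an on-policy average.

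**Sharpness of $\chi$.** Take zero field on a torus, where (4) is an equality. For $t>0$, the labels of $p_{t\mathbf 1}$ are within a factor $e^{\pm t}$ of those of $p$. Its predictor, repeated forever, is therefore a label-only $2t$-orbit. Its first head has error
$$\frac t4\sum_j\langle\sigma_1\sigma_j\rangle_0+o(t)\ \ge\ \frac{\chi t}{4}+o(t)\qquad(t\to0).$$

### 5.2 Mean-field models with finitely many samples

Uniform accuracy can be attainable with polynomially many samples. Let $p(x)\propto\exp(\psi(\sum_jx^j)+\theta\cdot x)$ on $\{0,1\}^D$, where $\psi$ is convex with bounded increments and $\theta$ has bounded entries. This attractive family includes the low-temperature random-field Curie–Weiss model.

If the heads depend on the prefix only through its sum, then so do the heads of $\Phi_0(g)$. Estimate each of these at most $D^2$ numbers by averaging the label over $R$ independent completions of one such prefix. By Hoeffding's inequality, with probability at least $1-\alpha$, all errors during $k$ rounds are at most $\sqrt{\log(2kD^2/\alpha)/(2R)}$.

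The estimates lie in $[\epsilon,1-\epsilon]$, where the logit is $2/\epsilon$-Lipschitz. Hence $k=O(D+\log(1/\alpha))$ and $R=O(D^4\alpha^{-2}\log(D/\alpha))$ suffice, with no importance weights.

## 6 Conclusion

With a fixed reveal order, Gibbs labels recover mode weights in a number of rounds controlled by the interaction graph. For attractive targets, the recovery is stable under uniform fitting errors. For general targets, it can require exponential precision at every fixed $\nu<1$.

**Limitations and future work.** A round is a fit at all prefixes, including rare ones, so the round bounds do not give a polynomial-time sampler in general. The experiments of He et al. use random reveal orders, which we do not cover. Our counterexample uses a constant exponent and a large alphabet. We do not know whether label-only training has polynomial error amplification for ferromagnetic Potts models or frustrated binary Ising models.

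## A Exact fitting: proof of Proposition 3.1

**Preliminaries.** A factor of $p$ that touches $T_d$ involves only $T_d$ and ancestors of $d$, and those ancestors precede $d$. Given $X^{<d}$, the label $h^d$ therefore depends only on $X_{T_d}$. Moreover, under every $p_\lambda$, the block $X_{T_d}$ is conditionally independent of the other unrevealed sites.

For $\vartheta\in(0,1)$, define $a_j=|T_j|\vartheta^{\operatorname{depth}(j)}$, with roots at depth zero. Subtrees rooted at the same depth are disjoint, so
$$\sum_{j\in T_d}a_j\le\frac{a_d}{1-\vartheta},\qquad\sum_ja_j\le\frac D{1-\vartheta},\qquad\vartheta^{H-1}\le a_j\le D.\tag{5}$$
Coupling two samplers optimally until their first disagreement gives
$$\mathrm{TV}(q_g,q_{g'})\le\sum_d\mathbb E_{X\sim q_g}\mathrm{TV}\big(g^d(\cdot\mid X^{<d}),g'^d(\cdot\mid X^{<d})\big).\tag{6}$$
The same inequality holds for a block of consecutive sites following a common prefix.

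**Upper bound.** Let $e_k^d=\max_u\mathrm{TV}(g_k^d(\cdot\mid u),g_*^d(\cdot\mid u))$. The heads $g_{k+1}^d(\cdot\mid u)$ and $g_*^d(\cdot\mid u)$ are obtained by applying the same kernel $h^d$ to the conditional laws of $X_{T_d}$ under $q_k$ and $p$. This kernel has entries at least $\epsilon$, so it contracts TV by $1-N\epsilon$. By (6),
$$e_{k+1}^d\le(1-2\epsilon)\sum_{j\in T_d}e_k^j.$$
Use (5) with $\vartheta=\epsilon$. Since $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$, induction gives $e_k^d\le(1-\epsilon)^k\epsilon^{1-H}a_d$. Summing over $d$ and using $\epsilon\le1/2$ proves (i).

**Lower bound.** The head $g_{k+1}^d$ is the $d$-th head of $q_kP_d$. The laws $q_kP_d$ and $q_k$ agree on $X^{<d}$, so
$$\mathbb E_{X\sim q_k}\mathrm{TV}\big(g_{k+1}^d(\cdot\mid X^{<d}),g_k^d(\cdot\mid X^{<d})\big)\le b(q_k).\tag{7}$$
By (6), $\mathrm{TV}(q_{k+1},q_k)\le D\,b(q_k)$. The triangle inequality then gives
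$$b(q_{k+1})\le b(q_k)+2\,\mathrm{TV}(q_{k+1},q_k)\le(2D+1)\,b(q_k).$$
Summing the geometric series proves (ii). ∎

## B Attractive targets: proof of Theorem 3.2

We use two standard properties of positive attractive laws (Karlin and Rinott, 1980). Increasing functions have nonnegative covariance, also after conditioning on the values of some sites. The conditional law of one site, given any set of other sites, is stochastically increasing in their values.

Each $p_\lambda$ is attractive. Let $f_\lambda$ be its predictor, so that $f_0=g_*$, and write $\partial_j=\partial/\partial\lambda_j$. The derivative $\partial_j\bar f_\lambda^d(c\mid u)$ is the covariance in the definition of $\chi$. Hence
$$0\le\partial_j\bar f_\lambda^d\le\frac{N-1}4\,\mathbf 1\{j\in T_d\},\qquad\sum_j\partial_j\bar f_\lambda^d\le\chi.\tag{8}$$
Inequalities between tails are meant at all symbols and prefixes.

The reflection $x^j\mapsto N-1-x^j$ of all sites preserves attractiveness, $\epsilon$, $\chi$, the forest and $\delta$-orbits. Each upper bound below therefore has a matching lower bound with $\lambda$ replaced by $-\lambda$. Set
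$$\Lambda=2\log(2/\epsilon),\qquad\kappa=\frac{\epsilon}{2(1+2\Lambda)}\le\frac14.$$

### B.1 Tilted targets bound the update

**Lemma B.1.** Let $\lambda\in[0,\infty)^D$.

(a) If $\bar g\le\bar f_\lambda$, then $\overline{\Phi_0(g)}{}^{\,d}\le\bar f_\lambda^d-\kappa\min\{\lambda_d,2\Lambda\}$ for every $d$.

(b) If $\lambda_d\ge\Lambda$, then $\bar f_\lambda^d\ge1-\epsilon/2$.

*Proof.* Let $h_\lambda^d$ be the Gibbs label of $p_\lambda$, and let $t=\bar h^d(c\mid x^{-d})\in[\epsilon,1-\epsilon]$. The tilt multiplies the odds of $\{X^d\ge c\}$ by at least $e^{\lambda_d}$. Therefore
$$\bar h_\lambda^d-\bar h^d\ge\frac{t(1-t)(e^{\lambda_d}-1)}{1+t(e^{\lambda_d}-1)}\ge\frac\epsilon2(1-e^{-\lambda_d})\ge\kappa\min\{\lambda_d,2\Lambda\},\tag{9}$$
where the last step uses $1-e^{-y}\ge y/(1+y)$. The same odds bound gives $1-\bar h_\lambda^d\le e^{-\lambda_d}/\epsilon$. Since $\bar f_\lambda^d$ is an average of $\bar h_\lambda^d$, this proves (b).

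For (a), complete a prefix $u\in\mathcal A^{d-1}$ twice, using common independent uniform variables $U_j$:
$$X^j=\#\{c:U_j\le\bar g^j(c\mid X^{<j})\},\qquad Y^j=\#\{c:U_j\le\bar f_\lambda^j(c\mid Y^{<j})\},$$
where $c$ ranges over $1,\dots,N-1$. If $X^{<j}\le Y^{<j}$, then
$$\bar g^j(c\mid X^{<j})\le\bar f_\lambda^j(c\mid X^{<j})\le\bar f_\lambda^j(c\mid Y^{<j}).$$
Thus $X\le Y$ by induction. Since $\bar h^d$ is increasing,
$$\overline{\Phi_0(g)}{}^{\,d}(c\mid u)=\mathbb E\,\bar h^d(c\mid X^{-d})\le\mathbb E\,\bar h^d(c\mid Y^{-d}).$$
Now apply (9) and the identity $\mathbb E\,\bar h_\lambda^d(c\mid Y^{-d})=\bar f_\lambda^d(c\mid u)$. ∎

We may assume $\delta\le\log2$, since otherwise the theorem is trivial for $C_0\ge2$. Exact updates are averages of labels, so every entry of $g_k$ is at least $\epsilon/2$ when $k\ge1$. By Lemma B.1(b),
$$\bar g_k^d\le\bar f_\lambda^d\qquad\text{whenever }k\ge1,\ \lambda\ge0\text{ and }\lambda_d\ge\Lambda.\tag{10}$$

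### B.2 Label-only training: proof of (i)

Take positive weights $a_j$ and a number $A\ge1$ such that $\sum_ja_j\partial_j\bar f_\lambda^d\le Aa_d$ for all $d$ and $\lambda$. Define
$$\ell=\frac\delta\kappa,\qquad\mu_k=\frac{\Lambda}{\min_ja_j}\Big(1-\frac\kappa A\Big)^{k-1},\qquad\lambda^k_j=\ell+\mu_ka_j.$$
We claim that $\bar g_k\le\bar f_{\lambda^k}$ for all $k\ge1$. For $k=1$ this is (10).

Assume the claim for $k$ and fix $d$. If $\lambda_d^{k+1}\ge\Lambda$, use (10) again. Otherwise $\lambda_d^k\le2\lambda_d^{k+1}\le2\Lambda$, and Lemma B.1(a) gives
$$\bar g_{k+1}^d\le\bar f_{\lambda^k}^d-\kappa\lambda_d^k+\delta=\bar f_{\lambda^k}^d-\kappa\mu_ka_d.$$
Integrating the derivative bound along a segment gives
$$\bar f_{\lambda^k}^d-\bar f_{\lambda^{k+1}}^d\le A(\mu_k-\mu_{k+1})a_d=\kappa\mu_ka_d.$$
This proves the claim.

Integrating from $0$ to $\lambda^k$ and using reflection, we obtain
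$$\|g_k-g_*\|\le\frac{\chi\delta}\kappa+2A\Lambda\,\frac{\max_ja_j}{\min_ja_j}\,e^{-\kappa k/A}.$$
By (8), we may take $a_j=1$ and $A=\chi$. We may also take the weights (5) with $\vartheta=1/2$ and $A=N$, for which $\max_j a_j/\min_j a_j\le D2^H$. Since $N\le1/\epsilon$, these two choices prove (i). ∎

### B.3 Arbitrary tempering: proof of (ii)

Now $N=2$, so each head has one tail. Tempering may push the heads outside the comparison interval. We show that the excess is of second order and is absorbed by the margin in Lemma B.1. Define
$$K=\frac{32\Lambda}{\epsilon\kappa},\qquad a_j=K^{-j},\qquad\ell=\frac{2\delta}\kappa,\qquad\mu_k=\Lambda K^D\Big(1-\frac\kappa2\Big)^{k-1},\qquad\lambda_j^k=\ell+\mu_ka_j.$$
Assume $\delta\le\epsilon\kappa^2/(32D\chi^3)$. We prove by induction that
$$\bar f_{-\lambda^k}\le\bar g_k\le\bar f_{\lambda^k}.\tag{11}$$
By (8), this implies
$$|\bar g_k^j-\bar g_*^j|\le\chi\ell+\mu_ka_j,\tag{12}$$
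and hence (ii). The case $k=1$ follows from (10) and reflection. Assume (11) for $k$, and write $\nu=\nu_k$.

**The tempered heads.** Let $w$ be the predictor of $r\propto p^\nu q_k^{1-\nu}$, so that $\Phi_\nu(g_k)=\Phi_0(w)$. Summing over suffixes $y$ gives
$$w^j(c\mid u)\propto g_*^j(c\mid u)^\nu\,g_k^j(c\mid u)^{1-\nu}\,Z(u,c),\qquad Z(u,c)=\sum_yp(y\mid u,c)^\nu q_k(y\mid u,c)^{1-\nu}.$$
The inequalities of Hölder and Jensen give
$$0\le-\log Z(u,c)\le\mathrm{KL}\big(p(\cdot\mid u,c)\,\|\,q_k(\cdot\mid u,c)\big).$$
For a single head,
$$\mathrm{KL}(g_*^i\|g_k^i)\le\frac{(\bar g_*^i-\bar g_k^i)^2}{\bar g_k^i(1-\bar g_k^i)}\le\frac4\epsilon(\bar g_*^i-\bar g_k^i)^2.$$
The chain rule, (12) and $\sum_{i>j}a_i^2\le a_j^2/K$ now yield
$$-\log Z(u,c)\le\zeta_j:=\frac8\epsilon\Big(D\chi^2\ell^2+\frac{\mu_k^2a_j^2}K\Big).$$

Both $\bar g_*$ and $\bar g_k$ are at most $\bar f_{\lambda^k}$. Hence $\operatorname{logit}\bar w^j\le\operatorname{logit}\bar f_{\lambda^k}^j+\zeta_j$. Raising $\lambda_j$ by $\zeta_j$ raises $\operatorname{logit}\bar f_\lambda^j$ by exactly $\zeta_j$, and raising the other fields does not lower it. We conclude that $\bar w\le\bar f_{\lambda^k+\zeta}$.

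**The induction step.** Fix $d$. By (10), we may assume $\lambda_d^{k+1}<\Lambda$, so that $\mu_ka_d\le\lambda_d^k\le2\Lambda$. Lemma B.1(a), applied to $w$, gives
$$\bar g_{k+1}^d\le\bar f_{\lambda^k+\zeta}^d-\kappa\lambda_d^k+\delta=\bar f_{\lambda^k+\zeta}^d-\delta-\kappa\mu_ka_d.$$
By (8),
$$\bar f_{\lambda^k+\zeta}^d-\bar f_{\lambda^{k+1}}^d\le\frac8\epsilon D\chi^3\ell^2+\frac{8\mu_k^2a_d^2}{\epsilon K}+\frac\kappa2\mu_ka_d.$$
The first term is at most $\delta$, by the assumption on $\delta$. The second is at most $\frac\kappa2\mu_ka_d$, by the choice of $K$. Thus $\bar g_{k+1}^d\le\bar f_{\lambda^{k+1}}^d$. Reflection gives the lower bound and completes the induction. ∎

## C General targets: proof of Theorem 3.3

Write $s=1-\nu$.

### C.1 Tempering contracts errors quadratically: proof of (i)

For positive laws $P,Q$ on a finite set, let $V(P,Q)=\sum P^2/Q-1$ be the chi-square divergence. It does not increase under Markov kernels, and $\mathrm{TV}(P,Q)\le\frac12\sqrt{V(P,Q)}$.

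**Lemma C.1.** If $R\propto P^{1-t}Q^t$ with $t\in[0,1]$, then $V(P,R)\le t^2V(P,Q)$.

*Proof.* Let $W=\log\frac QP(X)-\log\frac QP(X')$ for independent $X,X'\sim P$. By symmetry,
$$1+V(P,R)=\mathbb E_P[R/P]\;\mathbb E_P[P/R]=\mathbb E\cosh(tW).$$
The case $t=1$ gives $1+V(P,Q)=\mathbb E\cosh W$. Finally, $\cosh(ty)-1\le t^2(\cosh y-1)$, by the power series. ∎

Let $v_k^d=\max_uV(g_*^d(\cdot\mid u),g_k^d(\cdot\mid u))$. Summing out sites from last to first shows that the laws of $X^{\ge d}$ given a prefix $u$ satisfy
$$1+V\big(p(\cdot\mid u),q_k(\cdot\mid u)\big)\le\prod_{j\ge d}(1+v_k^j).\tag{13}$$
Conditioning commutes with normalized geometric mixing, so Lemma C.1 applies to these conditional laws. Next apply the kernel $h^d$, and use $g_{k+1}\ge e^{-\delta}\Phi_{\nu_k}(g_k)$. This gives
$$1+v_{k+1}^d\le e^\delta\Big[1+s^2\Big(\prod_{j\ge d}(1+v_k^j)-1\Big)\Big].$$

Put $v^d=\limsup_kv_k^d$. It is finite, because the heads are at least $\epsilon e^{-\delta}$ for $k\ge1$. Define $V_d=\prod_{j\ge d}(1+v^j)-1$, so that
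$$V_{D+1}=0,\qquad V_d=V_{d+1}+v^d(1+V_{d+1}).$$
The hypothesis implies $\delta\le1/12$, and therefore $v^d\le2\delta+\frac43s^2V_d$. If $V_{d+1}\le1/2$, then $s\le1/2$ gives
$$v^d\le2\delta+\tfrac43s^2V_{d+1}+\tfrac12v^d,\qquad\text{hence}\qquad V_d\le(1+4s^2)V_{d+1}+6\delta.$$
Backward induction yields $V_d\le6(D-d+1)\,\delta\,e^{4s^2(D-d)}\le B\le1/2$ for every $d$. By (13), $\limsup_kV(p,q_k)\le B$. ∎

### C.2 A target whose update computes majorities

Let $n$ be the smallest odd integer with $n\ge3600/s^2$, and let $T=\lfloor D/(n+1)\rfloor$. For $D\ge7206/s^2$, we have
$$T\ge2,\qquad T\ge s^2D/7206,\qquad nT\ge D/4.$$

**Latent signs.** For $1\le i\le T$ and $1\le j\le n$, introduce a bit $y_{ij}$ and a witness $z_{ij}$, both in $\{\pm1\}$. Let $M_i=\operatorname{sgn}\sum_jy_{ij}$, and set $M_{T+1}=0$. For $m\in(-1,1)^T$, define the positive law
$$Q_m(y,z)=\prod_{i,j}\frac{1+m_iy_{ij}}2\cdot\frac{1+z_{ij}(y_{ij}+M_{i+1})/3}2.$$
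The bits are independent, with mean $m_i$ in layer $i$. Given the bits, the witnesses are independent, and their law does not depend on $m$.

**Sites.** Layer $i$ consists of the sites $(i,1),\dots,(i,n)$. There is also one site $i^*$ for each $i$. The reveal order is
$$\text{layer }1,\ \text{layer }2,\ 1^*,\ \text{layer }3,\ 2^*,\ \dots,\ \text{layer }T,\ (T-1)^*,\ T^*,$$
followed by $D-(n+1)T$ unused sites. Each latent sign has a set of *holders*:

- The holders of $y_{ij}$ are $(i,j)$ and, if $i>1$, all sites of layer $i-1$.
- The holders of $z_{ij}$ are $i^*$ and all sites $(i',j')\ne(i,j)$ with $|i'-i|\le1$.

Each holder stores one sign, called a share, and the latent sign is the product of its shares. A site stores at most $4n$ shares. After padding with unused signs, all sites have the alphabet $\{\pm1\}^{4n}$.

The *lift* of a latent law draws the latent signs from that law, and then draws a configuration uniformly among those that encode them. Every latent assignment has the same number of encodings. Let $\pi_m$ be the lift of $Q_m$, and let $\gamma_m$ be its predictor.

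The target is $p=\pi_0$. Each of its witness factors takes values in $[1/6,5/6]$ and involves only layers $i-1,i,i+1$ and the site $i^*$. Its range and label bound therefore depend only on $n$.

**Lemma C.2.** Let $\tau(t)=\tanh(s\operatorname{artanh}t)$. Let $\operatorname{maj}(t)$ be the expected majority of $n$ independent signs with mean $t$. Then $\Phi_\nu(\gamma_m)=\gamma_{F(m)}$, where
$$F_i(m)=\tfrac19\big[\tau(m_i)+\operatorname{maj}(\tau(m_{i+1}))\big],\qquad m_{T+1}:=0.$$

*Proof.* We first record two facts about lifts. Say that a latent sign is *completed* at its last holder. Thus $y_{ij}$ is completed at $(i,j)$, and $z_{ij}$ is completed at $i^*$.

(a) Under a lift, all shares except the last share of each latent sign, together with the unused signs, are independent uniform signs that are independent of the latent ones. A prefix carries exactly these free signs and the latent signs completed within it. The head at $d$ is therefore determined by the conditional law of the latent signs completed at $d$, given those completed earlier.

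(b) As $x^d$ ranges over the alphabet, the latent signs held by $d$ take each joint value equally often, and the other latent signs stay fixed. Since
$$(\pi P_d)(x)=h^d(x^d\mid x^{-d})\sum_c\pi(x^{-d},c),$$
the kernel $P_d$ maps lifts to lifts. On the latent law, it redraws the signs held by $d$ from $Q_0$, conditionally on the others.

The witness factors of $Q_0$ and $Q_m$ coincide, so the tempered law is $r=\pi_{\tau(m)}$, with $\tau$ applied coordinatewise. By (1), $\Phi_\nu(\gamma_m)^d$ is the $d$-th head of $rP_d$.

At $d=i^*$, fact (b) gives $rP_d=r$. The bits of layers $i$ and $i+1$ are already completed, so this head draws the witnesses from their true conditional law. It is the same in every $\gamma_m$. Unused sites have uniform heads.

At $d=(i,j)$, the kernel redraws $y_{ij}$, the bits of layer $i+1$, and all witnesses of layers $i-1,i,i+1$ except $z_{ij}$. Every witness factor involving a redrawn bit belongs to these three layers. All of them sum to one, except the factor of $z_{ij}$. The new bits therefore have density
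$$1+z_{ij}(y'_{ij}+M'_{i+1})/3$$
with respect to the uniform law. Since $M'_{i+1}$ has mean zero under the uniform law, the new bit $y'_{ij}$ has mean $z_{ij}/3$ given the old latent signs.

The signs completed before $d$ are the earlier bits and the witnesses of layers at most $i-2$. They are not redrawn, and under $Q_{\tau(m)}$ they are jointly independent of $z_{ij}$. Given them, $y'_{ij}$ has mean $\mathbb E z_{ij}/3=F_i(m)$. By (a), this is the head of $\gamma_{F(m)}$. ∎

### C.3 Exponential amplification: proof of (ii)

**Gain per layer.** Concavity of $\tanh$ on $[0,\infty)$ gives $\tau(t)\ge st$ for $t\in[0,1)$. The derivative of $\operatorname{maj}(t)$ is a positive multiple of $(1-t^2)^{(n-1)/2}$, so $\operatorname{maj}$ is increasing and concave on $[0,1]$. By Hoeffding's inequality,
$$\operatorname{maj}(s/36)\ge1-2e^{-ns^2/2592}\ge\tfrac12.$$
Since $\operatorname{maj}(0)=0$, it follows that $\operatorname{maj}(st)\ge\min\{18t,1/2\}$. Hence, for $m\ge0$,
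$$F_i(m)\ge\min\{2m_{i+1},1/18\}.\tag{14}$$

**The orbit.** Put $\rho=2^{-\lfloor T/2\rfloor}/18$, and let $\mathbf e_T$ be the last coordinate vector. Define
$$m^0=0,\qquad m^{k+1}=F(m^k)+\rho\,\mathbf e_T,\qquad g_k=\gamma_{m^k}.$$
The update is coordinatewise increasing and maps $[0,1/3]^T$ into itself. Thus $m^k$ increases to a fixed point $m^\infty$, and $g_k\to g_\infty=\gamma_{m^\infty}$.

The head of $\gamma_m$ at $(i,j)$ is proportional to $1+m_iy_{ij}$. Therefore
$$\Delta(\gamma_m,\gamma_{m'})=2\max_i|\operatorname{artanh}m_i-\operatorname{artanh}m_i'|.$$
By Lemma C.2, the fitting error in each round is at most $3\rho\le2^{-T/2}$. This is at most $e^{-c_1s^2D}$ for a small absolute constant $c_1$.

**The limit.** We have $m_T^\infty\ge\rho$. Repeated use of (14) gives $m_i^\infty\ge1/18$ for all $i\le\lceil T/2\rceil$. These layers contain at least $D/8$ bits. The bits are independent under both laws, with mean zero under $p$ and mean at least $1/18$ under $q_{g_\infty}$. Testing whether their average exceeds $1/36$, Hoeffding's inequality gives
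$$\mathrm{TV}(q_{g_\infty},p)\ge1-2\exp\Big(-\frac{D}{8\cdot2592}\Big).$$
Decreasing $c_1$ if necessary completes the proof. ∎

**Remark.** Damping does not remove this example. The heads of $\gamma_m$ are affine in $m$, so damping with parameter $\eta\in(0,1]$ gives the perturbed update $m\mapsto(1-\eta)m+\eta(F(m)+\rho\,\mathbf e_T)$. This map is increasing and has the same fixed points. Started from zero, it converges to the same $m^\infty$.
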